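# A SIMPLE CONVERGENCE PROOF FOR THE ACT ALGORITHM IN NON-UNIFORM SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ACT algorithm of Feichtinger, Gröchenig and Strohmer recovers a trigonometric polynomial of degree $M$ from at least $2M+1$ distinct samples. In exact arithmetic it takes at most $2M+1$ steps. If the maximal gap $\delta$ satisfies $2\delta M<1$, then the relative error after $n$ steps, in the weighted sampling norm, is at most $2(2\delta M)^n$. We give a short, self-contained proof of this theorem. The rate is obtained by changing alternate signs in one linear combination of the errors and applying Pythagoras' theorem. No eigenvalues, Krylov space optimality or polynomial approximation are needed. A separate argument improves the bound to $2(2\delta M)^{2n}$ under the same hypotheses.

*Key words:* irregular sampling, adaptive weights, conjugate gradients, Toeplitz matrix.

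## 1 Introduction

A band-limited signal is often known only at unevenly spaced points. The ACT algorithm [5] reconstructs it by running conjugate gradients (CG) on a weighted Toeplitz system. The main theorem of [5] bounds the error in terms of the bandwidth and the largest gap alone.

The proof in [5] combines two quoted results. The first is Gröchenig's sampling inequality [7, 8]; see [6] for a recent refinement. The second is the classical error bound for CG [2, 9]. Its proof starts from the orthogonality relations of Hestenes and Stiefel [11] and takes four further steps. One characterizes the iterates as minimizers over Krylov spaces, diagonalizes the matrix to obtain a minimax problem for polynomials, transplants the Chebyshev polynomials to the spectral interval, and estimates them inside and outside that interval.

Several analyses of CG avoid polynomials, see [13, 12, 3] and [1, Theorem 5.4]. They give the right order of the iteration count, but not the constants needed here. For condition number $\kappa$, the bounds on the squared error in [3, 12] decrease by the factor $1-\kappa^{-1/2}$ per step. The proof in [5] uses the smaller factor $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$.

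In this note the four steps above are replaced by one summation by parts, with no loss in the constants (Proposition 1). This is the simplification, and we know of no earlier source for it. The three lemmas that precede it are known. We prove them in full, so that the proof of the theorem assumes nothing beyond calculus and elementary facts about inner products.

**The Problem**

Let $\mathcal P_M$ be the space of trigonometric polynomials $f(t)=\sum_{|k|\le M}f_ke^{2\pi ikt}$. We identify $f$ with its coefficient vector in $\mathbb C^{2M+1}$ and write

$$\langle f,g\rangle=\sum_{|k|\le M}f_k\overline{g_k}=\int_0^1f\bar g\,dt,\qquad \|f\|=\langle f,f\rangle^{1/2}.$$

Comparison of coefficients gives Bernstein's inequality $\|f'\|\le2\pi M\|f\|$.

Throughout, $0\le t_1<\dots<t_r<1$ and $r\ge2M+1$. With $t_0=t_r-1$ and $t_{r+1}=t_1+1$, the *adaptive weights* and the *maximal gap* are

$$w_j=\tfrac12(t_{j+1}-t_{j-1}),\qquad \delta=\max_j\,(t_{j+1}-t_j).$$

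We wish to recover $p\in\mathcal P_M$ from the values $p(t_j)$. Errors are measured by means of

$$\langle f,g\rangle_w=\sum_{j=1}^rw_jf(t_j)\overline{g(t_j)},\qquad \|f\|_w=\langle f,f\rangle_w^{1/2}.$$

All arithmetic is exact.

## 2 Uniqueness and the Toeplitz System

Following [5], we form from the data the matrix $T$ and the vector $b$ with entries

$$T_{lk}=\sum_{j=1}^rw_je^{-2\pi i(l-k)t_j},\qquad b_l=\sum_{j=1}^rw_jp(t_j)e^{-2\pi ilt_j},\qquad |k|,|l|\le M.\tag{1}$$

**Lemma 1** *We have $Tp=b$ and $\langle Tf,g\rangle=\langle f,g\rangle_w$ for $f,g\in\mathcal P_M$. The matrix $T$ is Hermitian and positive definite.*

**Proof.** Both identities follow from $(Tf)_l=\sum_jw_jf(t_j)e^{-2\pi ilt_j}$. If $\|f\|_w=0$, then the algebraic polynomial $\sum_kf_kz^{k+M}$, of degree at most $2M$, vanishes at the $r>2M$ points $e^{2\pi it_j}$. Hence $f=0$. ∎

## 3 Adaptive Weights and Comparison of Norms

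The gap condition enters only through the next lemma. Inequality (2) and its proof by step functions are due to Gröchenig [7, 8]. Where he quotes Wirtinger's inequality, we insert its classical proof by completing a square, cf. [10, Chapter VII].

**Lemma 2** *Let $\theta=2\delta M<1$. Then for all $f\in\mathcal P_M$*

$$(1-\theta)\|f\|\le\|f\|_w\le(1+\theta)\|f\|,\tag{2}$$

*and consequently*

$$(1-\theta)\|f\|_w\le\|Tf\|\le(1+\theta)\|f\|_w.\tag{3}$$

**Proof.** The intervals $I_j=[\frac{t_{j-1}+t_j}2,\frac{t_j+t_{j+1}}2]$ have lengths $w_j$ and tile a period. Put $c=\pi/\delta$. On $I_j$ let $g=f-f(t_j)$ and $\varphi(t)=c\cot\big(c(t-t_j)\big)$. Since $\varphi'=-c^2-\varphi^2$,

$$(\varphi|g|^2)'=|f'|^2-c^2|g|^2-|f'-\varphi g|^2.$$

We have $|c(t-t_j)|\le\pi/2$ on $I_j$, and $g(t_j)=0$. Hence $\varphi|g|^2$ is smooth on $I_j$, nonpositive at the left endpoint and nonnegative at the right one. Integration gives $c^2\int_{I_j}|g|^2\le\int_{I_j}|f'|^2$.

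The step function $s$ with value $f(t_j)$ on $I_j$ therefore satisfies, in the $L^2$-norm over a period,

$$\|f-s\|\le\frac\delta\pi\|f'\|\le\theta\|f\|.$$

As $\|s\|=\|f\|_w$, the triangle inequality yields (2). Then (3) follows from (2) by Cauchy–Schwarz:

$$\|f\|_w^2=\langle Tf,f\rangle\le\frac{\|Tf\|\,\|f\|_w}{1-\theta},\qquad \|Tf\|^2=\langle f,Tf\rangle_w\le(1+\theta)\|f\|_w\|Tf\|.\qquad∎$$

## 4 Orthogonality in the Conjugate Gradient Iteration

The iteration starts from $p_0=0$ and $r_0=q_0=b$. As long as $r_k\ne0$, it continues with

$$p_{k+1}=p_k+\alpha_kq_k,\qquad r_{k+1}=r_k-\alpha_kTq_k,\qquad q_{k+1}=r_{k+1}-\beta_kq_k,\tag{4}$$

where

$$\alpha_k=\frac{\langle r_k,q_k\rangle}{\langle Tq_k,q_k\rangle},\qquad \beta_k=\frac{\langle r_{k+1},Tq_k\rangle}{\langle Tq_k,q_k\rangle}.$$

Once $r_k=0$, we put $p_n=p_k$ for all $n>k$. By (4), the errors $e_k=p-p_k$ satisfy $Te_k=r_k$.

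We need the relations of Hestenes and Stiefel [11] in the following form.

**Lemma 3** *If $r_0,\dots,r_{n-1}$ are nonzero, then the first $n$ steps are well defined, and*

(a) *$Te_0,\dots,Te_n$ are pairwise orthogonal for $\langle\cdot,\cdot\rangle$;*

(b) *$e_0-e_1,\ \dots,\ e_{n-1}-e_n,\ e_n$ are pairwise orthogonal for $\langle\cdot,\cdot\rangle_w$.*

**Proof.** By (4), the vectors $q_0,\dots,q_{k-1}$ and the vectors $r_0,\dots,r_{k-1}$ span the same space $V_k$. We show by induction that, with respect to $\langle\cdot,\cdot\rangle$,

$$r_k\perp V_k\quad\text{and}\quad Tq_k\perp V_k\qquad(0\le k\le n).\tag{5}$$

This is trivial for $V_0=\{0\}$. Assume it up to some $k<n$. Since $q_k-r_k\in V_k$, we have $\langle r_k,q_k\rangle=\|r_k\|^2>0$. Thus $q_k\neq0$, the next step is defined, and $\alpha_k>0$.

By the choice of $\alpha_k$ and $\beta_k$, both $r_{k+1}$ and $Tq_{k+1}$ are orthogonal to $q_k$. Also $r_{k+1}\perp V_k$ by (4) and (5), so $r_{k+1}\perp V_{k+1}$. Finally, for $i<k$,

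$$\langle Tq_{k+1},q_i\rangle=\langle r_{k+1},Tq_i\rangle=\alpha_i^{-1}\langle r_{k+1},r_i-r_{i+1}\rangle=0.$$

This proves (5), and with it (a). For (b), note that $e_k-e_{k+1}=\alpha_kq_k$, and that (5) says $\langle e_k,q_i\rangle_w=\langle q_k,q_i\rangle_w=0$ for $i<k$. ∎

## 5 The Rate of Convergence from a Change of Signs

Let $x$ be a linear combination of the errors. By (a), changing the signs of its coefficients does not affect $\|Tx\|$. By (3), it therefore changes $\|x\|_w$ only by a bounded factor, and (b) lets us compute $\|x\|_w$ exactly. For a suitable $x$, this comparison is the error estimate.

**Proposition 1** *Let $n\ge1$ and $0<\theta<1$. Suppose that (3) holds on $\mathcal P_M$ and that $e_0,\dots,e_n$ satisfy* (a) *and* (b). *Then*

$$\|e_n\|_w\le\frac{2}{\theta^{-n}+\theta^n}\,\|e_0\|_w\le2\theta^n\|e_0\|_w.\tag{6}$$

**Proof.** For real $z\neq0$ put

$$x(z)=e_0+\sum_{k=1}^{n-1}(z^{-k}+z^k)\,e_k+\tfrac12(z^{-n}+z^n)\,e_n.$$

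Replacing $z$ by $-z$ only changes signs of coefficients. So (3) and (a) give

$$(1-\theta)\|x(\theta)\|_w\le\|Tx(\theta)\|=\|Tx(-\theta)\|\le(1+\theta)\|x(-\theta)\|_w.$$

In other words, $F(z)=\|(1-z)x(z)\|_w^2$ satisfies $F(\theta)\le F(-\theta)$.

Summation by parts, or comparison of the coefficients of each $e_k$, shows that

$$(1-z)x(z)=\sum_{k=0}^{n-1}(z^{-k}-z^{k+1})(e_k-e_{k+1})+\tfrac12(1+z)(z^{-n}-z^n)\,e_n.$$

Hence, by (b),

$$F(z)=\sum_{k=0}^{n-1}(z^{-2k}-2z+z^{2k+2})\,\|e_k-e_{k+1}\|_w^2+\tfrac14(1+z)^2(z^{-n}-z^n)^2\|e_n\|_w^2.$$

The even powers cancel in $F(\theta)-F(-\theta)$. Moreover $\sum_{k<n}\|e_k-e_{k+1}\|_w^2=\|e_0\|_w^2-\|e_n\|_w^2$, again by (b). Therefore

$$\begin{aligned}0\ge\frac{F(\theta)-F(-\theta)}\theta&=-4\big(\|e_0\|_w^2-\|e_n\|_w^2\big)+(\theta^{-n}-\theta^n)^2\|e_n\|_w^2\\&=(\theta^{-n}+\theta^n)^2\|e_n\|_w^2-4\|e_0\|_w^2.\qquad∎\end{aligned}$$

## 6 Reconstruction from Irregular Samples

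We now obtain Theorem 1 of [5]. There $T$ is denoted by $T_w$, and the coefficient vector of $p_n$ by $a_n$.

**Theorem 1 (and Algorithm)** *Let $0\le t_1<\dots<t_r<1$ be arbitrary, with $r\ge2M+1$, and let $p\in\mathcal P_M$. Form $T$ and $b$ by (1) and compute $p_n$ by (4). Then after at most $2M+1$ steps the iteration reaches the unique solution of $Ta=b$, and this solution is $p$.*

*If moreover $2\delta M<1$, then for every $n\ge1$*

$$\Big(\sum_{j=1}^r|p(t_j)-p_n(t_j)|^2w_j\Big)^{1/2}\le2(2\delta M)^n\Big(\sum_{j=1}^r|p(t_j)|^2w_j\Big)^{1/2}.\tag{7}$$

**Proof.** By Lemma 1, $p$ is the unique solution. There are no $2M+2$ nonzero orthogonal vectors in $\mathbb C^{2M+1}$. So Lemma 3(a) gives $Te_k=0$, that is $p_k=p$, for some $k\le2M+1$.

Estimate (7) is trivial if $e_n=0$, which is always the case when $M=0$. Otherwise Lemmas 2 and 3 provide the hypotheses of Proposition 1 with $\theta=2\delta M$. Since $e_0=p$, (6) gives (7). ∎

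**Further Discussion:**

1. The first bound in (6) is exactly the classical Chebyshev bound for the interval $[(1-\theta)^2,(1+\theta)^2]$. The numbers $\frac12(z^{-k}+z^k)$ are the values of the Chebyshev polynomials at $\frac12(z^{-1}+z)$, which explains the agreement. The proof uses neither these polynomials nor any bound for them on an interval.

2. Proposition 1 is not tied to sampling. A positive definite matrix of condition number $\kappa>1$ satisfies (3), after multiplication by a scalar, with $\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and with its energy norm as $\|\cdot\|_w$. So the argument proves the general CG estimate as well.

3. The closest earlier argument known to us is the one presented in [1, Theorem 5.4], which also sums over the steps and uses the orthogonality of the residuals. It estimates each step by the descent lemma and obtains the iteration count up to a constant factor. Here the comparison of $x(\theta)$ with $x(-\theta)$ is the only estimate, and the constants are preserved.

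## 7 A Sharper Estimate

This section is not needed for Theorem 1. It shows that the exponent in (7) can be doubled by replacing the step function of Lemma 2 with a polygon. Piecewise linear interpolation and its second-order error bound are familiar in irregular sampling as the basis of a separate algorithm, see [4]. We use them only to estimate $\|\cdot\|_w$, and the iteration is unchanged. For comparison, the sampling constants in [6, 7, 8] differ from 1 to first order in the gap.

**Proposition 2** *If $2\delta M<1$, then (2) and (3) hold with $\theta=(2\delta M)^2$.*

**Proof.** Put $\eta=(\delta/\pi)^2$. Let $\ell$ be the periodic piecewise linear interpolant of $f\in\mathcal P_M$ at the $t_j$, and let $g=f-\ell$. Consider one gap, translated to $[0,h]$, where $h\le\delta$.

There $g''=f''$ and $g(0)=g(h)=0$. Expand in the orthogonal basis $\sin(m\pi t/h)$, $m\ge1$, of $L^2(0,h)$. Two integrations by parts show that the coefficients of $g$ are those of $f''$ multiplied by $-(h/m\pi)^2\in[-\eta,0]$. For $g+\eta f''$ the multipliers therefore lie in $[0,\eta]$. Parseval's identity, summed over the gaps, gives

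$$\max\{\|g\|,\ \|g+\eta f''\|\}\le\eta\|f''\|\le\theta\|f\|.\tag{8}$$

On the same gap, direct integration, Cauchy–Schwarz and $\pi^2<12$ yield

$$0\le\frac h2\big(|f(0)|^2+|f(h)|^2\big)-\int_0^h|\ell|^2=\frac h6|f(h)-f(0)|^2\le2\eta\int_0^h|f'|^2.$$

We sum over the gaps and use $\|f'\|^2=-\langle f,f''\rangle$ to obtain

$$\|f-g\|^2\le\|f\|_w^2\le\|f-g\|^2+2\eta\|f'\|^2=\|f\|^2-2\operatorname{Re}\langle f,g+\eta f''\rangle+\|g\|^2.$$

By (8), the left side is at least $(1-\theta)^2\|f\|^2$ and the right side is at most $(1+\theta)^2\|f\|^2$. This is (2), and (3) follows as in Lemma 2. ∎

**Corollary 1** *In the setting of Theorem 1, if $2\delta M<1$, then for every $n\ge1$*

$$\|p-p_n\|_w\le2(2\delta M)^{2n}\|p\|_w.$$

**Proof.** Use Proposition 2 in place of Lemma 2 in the proof of Theorem 1. ∎
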